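# Tight Competitive Bounds on the Size of Cracking R-Tree Indices for Rectangle Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**—A cracking R-tree splits its data as queries arrive and keeps every split. Li, Ge, and Chen use one to index a virtual knowledge graph, and find that it stays far smaller than a full index. We ask how it compares with the *smallest* index that meets the same stopping condition for the same queries. Consider $n$ points in a fixed dimension $\alpha\ge2$, splits at the boundaries of $N$-point pages, and axis-parallel rectangle queries. We prove that the best worst-case ratio is $\Theta(\tau^{\alpha-1})$, where $\tau$ is the median of $(n/N)^{1/(\alpha+1)}$, $n^{1/(2\alpha-1)}$, and $(n/N)^{1/\alpha}$. A simple deterministic algorithm attains it, and randomization gains at most a constant factor. For $\alpha=3$ and $N=1$ the ratio is $\Theta(\sqrt n)$, against $\Theta(n^{2/3})$ for a k-d tree expanded on demand. For $\alpha=3$ the lower bound also holds for cube queries, up to a factor $\sqrt{\log(n/N)}$.

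## I. Introduction

Li, Ge, and Chen [1] answer predictive queries on a knowledge graph by projecting its embedding vectors into a few dimensions, typically three. A top-$k$ query with head $h$ and relationship $r$ becomes a cube around the point $\mathbf h+\mathbf r$. Their index starts as a single set of points. Each query splits it until every piece either misses the query or occupies no more pages than its qualifying points need. In their experiments, this creates only a small fraction of the nodes of a bulk-loaded R-tree.

A full index, however, is a generous yardstick. Suppose that users first look up many scattered entities in the plane, and then issue many threshold queries on one coordinate. Had we known the coordinate, one family of parallel cuts would have served both groups. An online index must isolate the entities before it knows, and the later queries cut across its early splits. This raises our question: *how much larger than necessary must a cracking index become?*

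We determine the answer for rectangle queries, in every fixed dimension and for every page capacity. In three dimensions, with $M=n/N$ pages, the optimal ratio is as follows.

| Page capacity | $N<n^{1/5}$ | $n^{1/5}\le N\le n^{2/5}$ | $N>n^{2/5}$ |
|---|---|---|---|
| Optimal ratio | $\Theta(M^{1/2})$ | $\Theta(n^{2/5})$ | $\Theta(M^{2/3})$ |

The closest theory, on deferred data structuring [3], [4] and online multiselection [5], concerns running time. We know of no competitive analysis of the size of a multidimensional cracking index. The best guarantee we can extract from earlier work is $O(M^{1-1/\alpha})$, obtained by expanding a k-d tree on demand and applying its crossing bound [7]. We improve this polynomially for small pages and show that it is optimal for large ones. This paper contributes:

- A deterministic $O(\tau^{\alpha-1})$-competitive algorithm (Section III).
- A matching lower bound, in which every online algorithm builds a constant fraction of the full index, with a nearly matching version for cubes in three dimensions (Section IV).
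- A proof that, for $N=1$, neither a fixed tree nor purely query-aligned splitting attains the optimum (Section V).

## II. Problem Formulation

Fix $\alpha\ge2$. Hidden constants depend only on $\alpha$. The data is a set $P$ of $n$ points in $\mathbb R^\alpha$, no two of which share a coordinate on any axis. A Gaussian projection of distinct vectors has this property with probability 1. A page holds $N$ points, $N$ divides $n$, and $M=n/N$. A *query* is a closed axis-parallel rectangle, and a *workload* is a finite sequence of queries. Slabs and halfspaces count as queries once clipped to a box around $P$. We write $\mathrm{MBR}(e)$ for the minimum bounding rectangle of $e\subseteq P$.

**Definition 1. (Contour)** A *split* sorts a set along one axis and divides it into two nonempty consecutive parts, each a whole number of pages. A *contour* is a partition of $P$ obtained from $\{P\}$ by splits. Its parts are *elements*, and its *size* is their number.

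The stopping condition of [1] for an element $e$ and a query $Q$ is that $Q\cap e=\emptyset$ or $\lceil|Q\cap e|/N\rceil=\lceil|e|/N\rceil$. Since $N$ divides $|e|$, this says

$$Q\cap e=\emptyset\quad\text{or}\quad|e\setminus Q|<N.\tag{1}$$

We call any set satisfying (1) *settled* for $Q$. A contour is settled if all its elements are.

**Definition 2. (Competitive Cracking)** An *online algorithm* receives the queries one at a time. After each, it makes splits until its contour is settled for that query, and it never undoes a split. Let $\mathrm{OPT}$ be the least size of a contour settled for the whole workload. The algorithm is *$\rho$-competitive* if its expected final size is at most $\rho\cdot\mathrm{OPT}$ for every $P$ and every workload fixed in advance.

**Remarks.** The online algorithm knows $P$, has unlimited time, and may make unforced splits. Both it and the optimum may split at any page boundary. We ignore how binary splits are grouped into multiway nodes. Three immediate facts are used throughout:

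- A subset of a settled set is settled.
- A set of at most $N$ points is always settled.
- The elements of a contour have disjoint MBRs.

Our bounds use the median $\tau$ of $M^{1/(\alpha+1)}$, $n^{1/(2\alpha-1)}$, and $M^{1/\alpha}$:

$$\tau=\begin{cases}M^{1/(\alpha+1)}&\text{if }N<n^{(\alpha-2)/(2\alpha-1)}\quad\text{(small pages)},\\ M^{1/\alpha}&\text{if }N>n^{(\alpha-1)/(2\alpha-1)}\quad\text{(large pages)},\\ n^{1/(2\alpha-1)}&\text{otherwise}\quad\text{(medium pages)}.\end{cases}$$

All proofs appear in the Appendix.

## III. An Optimally Competitive Cracking Index

### A. Main Algorithm

The algorithm halves large elements and splits small ones at the query boundary. This pattern comes from the one-dimensional DDC algorithm of Halim et al. [6], whose switching threshold is tuned to the cache size. What is new is the threshold and the proof that it is optimal.

```
Algorithm 1: TwoStageCrack(C, Q)
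Input:  C: current contour; Q: query
Output: a refinement of C that is settled for Q
1  ℓ ← ⌊log₂ τ⌋
2  while some e in C is not settled for Q do
3      d ← depth of e in the binary tree of splits
4      if d < αℓ then
5          split e on axis 1 + (d mod α) into two parts
           whose page counts differ by at most 1
6      else
7          pick a facet of Q with b ≥ 1 points of e beyond it
8          on the axis normal to that facet, split
           max(1, ⌊b/N⌋) pages off that end of e
9  return C
```

An unsettled element has at least two pages, a point outside $Q$, and a point inside $Q$. So the facet in line 7 exists, $b<|e|$, and both splits are legal.

Let $t=2^\ell$, so that $\tau/2<t\le\tau$ and $t^\alpha\le M$. Line 5 expands part of a fixed k-d tree of depth $\alpha\ell$, which we call the *skeleton*. Its $t^\alpha$ leaves are *cells*. Each cell has at most $2M/t^\alpha$ pages.

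### B. Bounding the Index Size

We start from the classical crossing property of k-d trees [7].

**Lemma 1.** *A hyperplane $x_i=c$ meets the MBRs of $O(t^{\alpha-1})$ skeleton nodes. A flat $\{x_i=c,\ x_j=c'\}$ with $i\ne j$ meets the MBRs of at most $t^{\alpha-2}$ cells.*

Fix an optimal contour. The *fringe* of one of its elements consists of the element's first $N$ and last $N$ points along each axis. The remaining points, if any, form its *core*. A *ridge* is a flat in which two nonparallel facet hyperplanes of a core's MBR intersect.

**Lemma 2.** *A query of the workload that contains one point of a core contains the whole core.*

Call a cell *good* if it contains no fringe point and its MBR meets no ridge. Inside such a cell, the optimal contour looks like a stack of parallel slabs. The algorithm does not know their direction, but the queries cannot make it split in any other.

**Lemma 3.** *If a good cell contains points of exactly $\kappa$ cores, Algorithm 1 makes at most $2(\kappa-1)$ splits inside it.*

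A cell that is not good may be split all the way down to pages. A deeper skeleton makes such cells cheaper but costs more itself. The value $\tau$ balances the two costs.

**Theorem 1.** *Algorithm 1 is $O(\tau^{\alpha-1})$-competitive.*

For example, when $\alpha=3$ and $N$ is constant, the algorithm stops halving at about $n^{1/4}$ pages and is $O(\sqrt n)$-competitive.

## IV. Lower Bounds for Online Cracking

### A. Preliminary: Regions, Background Points, and Sweeps

The first lemma lets us ignore page boundaries when describing an offline index.

**Lemma 4.** *Suppose that space is cut recursively into $L$ boxes by axis-parallel hyperplanes avoiding $P$, and that the point set of each box is settled for every query. Then $\mathrm{OPT}\le2L-1$.*

For the online index we argue by volume. Let $P\subset[0,1]^\alpha$, and draw each split as a hyperplane midway between its two parts. Each element then owns a box, its *region*, and the regions tile the unit cube. If $R(u)$ is the region containing a location $u$, then

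$$\text{size of the contour}=\int_{[0,1]^\alpha}\frac{du}{\mathrm{vol}\,R(u)}.\tag{2}$$

Let $A_a(R)$ be the product of the side lengths of $R$ on all axes other than $a$. Neither $\mathrm{vol}\,R(u)$ nor $A_a(R(u))$ ever increases.

We use one published result [9], [10]. There is a constant $c_\alpha$ such that, for every $m\ge1$, some $m$-point set $H_m\subset[0,1]^\alpha$ meets the interior of every axis-parallel box in the unit cube of volume greater than $c_\alpha/m$. Put $\gamma=2^\alpha(c_\alpha+1)$. A box of volume at least $\gamma/m$ then has a point of $H_m$ in its *middle*, the concentric box with half the side lengths.

A *background of density $m$* has, for each point of $H_m$, at least $N$ data points that differ from it by less than $1/(4m)$ in every coordinate. Each side of a box in the unit cube is at least the volume of the box. Hence **every such box of volume at least $\gamma/m$ has $N$ background points in its interior.**

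The *sweep* $(a,s)$ consists of the queries $x_a\le j/s$ for $1\le j<s$. On the unit cube, each can be realized by a cube.

**Lemma 5.** *Suppose that $P$ contains a background of density $m$ and the contour is settled for the sweep $(a,s)$. Then every region satisfies $\mathrm{vol}\,R\le\max\{4\gamma/m,\ 4A_a(R)/s\}$.*

### B. Rectangle Queries

By Lemma 5, it suffices to force small cross-sections before revealing the sweep axis. We keep a shrinking set of candidate axes, in the manner of the load-balancing adversary of Azar, Naor, and Rom [11]. For each candidate set we plant *decoy* points. The decoys lie near a few hyperplanes normal to each candidate, so an offline index can separate them cheaply whichever candidate is swept. The online index must commit to some direction, and that direction is then eliminated.

**Theorem 2.** *For all $n$ and $N$, there are a data set and at most $\alpha!$ workloads with the following properties.*

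1. *Each workload has $\mathrm{OPT}=O(M/\tau^{\alpha-1})$.*
2. *Every randomized online algorithm has expected size $\Omega(M)$ on at least one of them.*
3. *For medium and large pages, all queries are cubes.*

Theorems 1 and 2 show that the optimal ratio for rectangles is $\Theta(\tau^{\alpha-1})$. The lower bound applies to any way of choosing splits, greedy or by exhaustive search, provided that adopted splits are kept.

### C. Cube Queries

The top-$k$ procedure of [1] issues only cubes. For $\alpha=2$ there are no small pages, so Theorem 2 is already tight for cubes. For small pages its proof uses thin slabs in several directions. In three dimensions, one direction suffices if we plant decoys at every scale, and stretching that axis turns the slabs into cubes.

**Theorem 3.** *Let $\alpha=3$ and $M\ge2$. For every $N$, there are a data set and two workloads of cubes, each with $\mathrm{OPT}=O(\sqrt{M\log M})$, such that every randomized online algorithm has expected size $\Omega(M)$ on one of them.*

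Thus, for cubes in three dimensions, the ratio of Algorithm 1 is within $O(\sqrt{\log M})$ of the best possible for small pages, and within a constant factor otherwise.

## V. Comparison with Baseline Strategies

Each stage of Algorithm 1 suggests a baseline. A *fixed-tree* algorithm determines a tree of splits from $P$ alone, and uses the queries only to decide which nodes to expand. A *query-aligned* algorithm only makes splits that separate the points beyond one facet of the current query from the rest.

**Theorem 4.** *For $N=1$ and infinitely many $n$, every fixed-tree algorithm has ratio $\Omega(n^{1-1/\alpha})$. The same statement holds for query-aligned algorithms.*

In three dimensions, each stage alone therefore loses $\Omega(n^{2/3})$, while their combination loses $O(n^{1/2})$.

## VI. Related Work

**Cracking and deferred data structures.** Database cracking [2] was preceded by the deferred data structures of Karp, Motwani, and Raghavan [3], recently extended by Tao [4]. The bounds in [3], [4] express total time in terms of the number of queries. Barbay et al. [5] are competitive in comparisons on every workload in one dimension, where there is no split direction to choose.

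**Multidimensional adaptive indices.** Besides [1], these include the cracking KD-tree [12], QUASII [13], and the AIR-tree [14]. Jensen et al. [15] experimentally combine data-driven and query-driven splits. The Qd-tree [16] is built offline for a known workload and optimizes the amount of data skipped.

**Geometric techniques.** The observation that boxes look like slabs in a cell avoiding their faces of codimension two underlies the work of Overmars and Yap [8]. There the cells are built from the boxes. Here the boxes belong to an unknown optimum, so we must also pay for the cells where the observation fails.

## VII. Conclusions and Future Work

We have determined how much larger than the offline optimum a cracking index with permanent splits must be under rectangle queries. Our results count splits rather than time, and we report no experiments. The hard instances are worst-case point sets and queries in the index space. We do not show that they arise from a random projection of trained embeddings, and it would be interesting to know whether the projection lowers the ratio. For cubes with small pages, a gap of $\sqrt{\log M}$ remains at $\alpha=3$, and the exponent is open for $\alpha\ge4$.

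## Appendix: Proofs

### A. The Upper Bound

**Proof of Lemma 1.** Consider a flat that fixes $f\in\{1,2\}$ coordinates. At a split on one of these axes, it meets the MBR of at most one child. It therefore meets at most $2^{(\alpha-f)r}$ nodes at depth $\alpha r$. Taking $f=2$ and $r=\ell$ gives the second claim. For $f=1$, sum the geometric series over $r\le\ell$. The intermediate depths contribute a constant factor. ∎

**Proof of Lemma 2.** Let $B$ be the optimal element containing the core. Since $Q$ meets $B$, we have $|B\setminus Q|<N$. If a core point lay beyond a facet of $Q$, the $N$ fringe points at that end of $B$ would lie beyond it too, a contradiction. ∎

**Proof of Lemma 3.** Let $X$ be the cell. If $\kappa=1$, then $X$ lies in one optimal element and is never split. Assume $\kappa\ge2$, and let $R_1,\dots,R_\kappa$ be the MBRs of the cores. They are pairwise disjoint, and each meets $\mathrm{MBR}(X)$.

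Say that a box *spans* axis $i$ if its projection on that axis contains the projection of $\mathrm{MBR}(X)$. If $R_j$ does not span axis $i$, then one of its endpoints on that axis lies in the projection of $\mathrm{MBR}(X)$. Since $\mathrm{MBR}(X)$ meets no ridge, this happens on at most one axis. It happens on at least one, since otherwise $R_j$ would contain $X$ and meet another core.

This exceptional axis is the same for all $j$. Suppose that it differed for $R_j$ and $R_{j'}$. On every axis, one of the two would span and the other would meet the projection of $\mathrm{MBR}(X)$. Their projections would intersect on every axis, so the boxes would intersect.

Call the common axis $a$. The boxes overlap on all other axes, so their projections on axis $a$ are disjoint. When $X$ is sorted along $a$, the cores therefore form $\kappa$ consecutive runs.

Let $Q$ cause a split inside $X$. It contains a point of $X$, so by Lemma 2 it contains some $R_j$ and spans every axis other than $a$. Hence line 7 picks a facet normal to $a$. By induction, every element inside $X$ is an interval of the sorted order whose ends are at multiples of $N$.

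By Lemma 2, $Q\cap X$ is a union of runs, so the chosen facet lies at one of the $\kappa-1$ boundaries between runs. Line 8 splits at a multiple of $N$ that is less than $N$ positions from this boundary. Each boundary has at most two such positions, and no position is used twice. ∎

**Proof of Theorem 1.** Let $s=\mathrm{OPT}$. We count three kinds of splits.

*Skeleton splits.* A skeleton node $v$ that gets split is unsettled for some query, so it is contained in no optimal element. Take an optimal element $B$ that shares a point with $v$. Then $\mathrm{MBR}(B)$ meets $\mathrm{MBR}(v)$ without containing it, so one of its facet hyperplanes meets $\mathrm{MBR}(v)$. There are at most $2\alpha s$ such hyperplanes. Lemma 1 gives $O(st^{\alpha-1})$ skeleton splits.

In particular, only $O(st^{\alpha-1})$ cells are ever created. For large pages each cell has $O(1)$ pages, which finishes that case. In the other cases,

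$$\tau\ge M^{1/(\alpha+1)}\quad\text{and}\quad\tau\ge n^{1/(2\alpha-1)}.\tag{3}$$

*Splits in good cells.* If a good cell has $\kappa\ge2$ cores, the MBR of each has a facet hyperplane meeting the cell's MBR. By Lemma 1, the values $\kappa$ of these cells sum to $O(st^{\alpha-1})$. Lemma 3 gives the same bound on their splits.

*Splits in other cells.* There are at most $2\alpha Ns$ fringe points and $O(s)$ ridges. By Lemma 1, $O(s(N+t^{\alpha-2}))$ cells are not good. Each is split at most $2M/t^\alpha$ times, for a total of

$$O\!\left(s\left(\frac{n}{t^\alpha}+\frac{M}{t^2}\right)\right).$$

By (3) and $t>\tau/2$, this is $O(s\tau^{\alpha-1})$. ∎

### B. Tools for the Lower Bounds

**Proof of Lemma 4.** Follow the cuts from the top, keeping at most one active element inside each current box. If a cut passes through the active element at a page boundary, split there. If it passes through a page, isolate that page by at most two splits and set it aside. The remaining parts lie on their respective sides of the cut. At the end there are at most $L$ active elements and $L-1$ single pages, and all are settled. ∎

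**Proof of Lemma 5.** Suppose that $\mathrm{vol}\,R$ exceeds both quantities. The side of $R$ on axis $a$ is then longer than $4/s$, so its middle half contains some $j/s$ with $1\le j<s$. The hyperplane $x_a=j/s$ divides $R$ into two boxes of volume at least $\gamma/m$. Each has $N$ points in its interior, so the element is not settled for the query $x_a\le j/s$. ∎

### C. Proof of Theorem 2

**Parameters.** Let $c=1/(3(2^\alpha+1))$ and $t=\lfloor c\tau\rfloor$. If $t<2$, then $M\le\tau^{\alpha+1}$ is bounded and the empty workload suffices. Otherwise put

$$s=\begin{cases}t^2&\text{for small pages},\\ t+\lceil t^\alpha/N\rceil&\text{otherwise},\end{cases}\qquad m=st^{\alpha-1}\ge t^\alpha.$$

For small pages, $m=t^{\alpha+1}\le cM$. Otherwise $\tau=\min\{M^{1/\alpha},n^{1/(2\alpha-1)}\}$, and

$$\max\{t^\alpha,\ t^{2\alpha-1}/N\}\le m\le2t^\alpha+t^{2\alpha-1}/N\le3cM.$$

In every case $m=\Theta(M)$, $m\le M/(2^\alpha+1)$, and $s=O(M/\tau^{\alpha-1})$.

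**Data.** For each set $I$ of at least two axes, choose $\theta_I\in(0,1)$. The *$I$-values* are $(j+\theta_I)/t$ for $0\le j<t$. Choose the offsets so that all these values differ from each other, from the multiples of $1/s$, and from all coordinates in $H_m$ and $H_{t^\alpha}$. Let $\eta>0$ be smaller than $1/(4m)$ and than a third of each of these differences. For $i\in I$, an *$I$-wall on axis $i$* is a slab $|x_i-v|\le\eta$, where $v$ is an $I$-value.

The data points have the following nominal positions.

- *Background:* $N$ copies of each point of $H_m$.
- *Decoys $D_I$, for each $I$:* the points of $H_{t^\alpha}$, with each coordinate in $I$ replaced by the nearest $I$-value. This moves a coordinate by less than $1/t$.

This gives at most $Nm+2^\alpha t^\alpha\le n$ points, counted with multiplicity. Add background copies to reach exactly $n$. Then perturb each coordinate by less than $\eta$, staying in $[0,1]$, so that the coordinates are distinct and avoid the multiples of $1/s$. Two properties follow.

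**(a)** Each point of $D_I$ lies in an $I$-wall on every axis of $I$. No other data point lies in any $I$-wall.

**(b)** Suppose that a box in the unit cube has volume at least $\gamma/t^\alpha$ and sides at least $8/t$ on all axes of $I$. Then its interior contains a point of $D_I$ and $N$ background points.

Property (a) holds by the choice of $\eta$. For (b), take a point of $H_{t^\alpha}$ in the middle of the box. Its distance from the boundary is at least $2/t>1/t+\eta$ on the axes of $I$, and at least $1/(4t^\alpha)>\eta$ on the others. So its decoy stays inside. The background points are present because $m\ge t^\alpha$.

**Workloads.** For small pages, to *probe* $I$ is to query the $t$ $I$-walls on axis $\min I$. Otherwise, it is to query a cube around each point of $D_I$, small enough to contain no other data point. Either way, each point of $D_I$ lies in a query that contains no background point. So (b) implies:

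**(c)** After $I$ is probed, every region has volume less than $\gamma/t^\alpha$, or has a side shorter than $8/t$ on some axis of $I$.

For a permutation $\pi$ of the axes, let $I_j=\{\pi_j,\dots,\pi_\alpha\}$ and $a=\pi_\alpha$. The workload $\sigma_\pi$ probes $I_1,\dots,I_{\alpha-1}$ in order, and then performs the sweep $(a,s)$. For medium and large pages, all its queries are cubes.

**Offline size.** The axis $a$ belongs to every probed set. Cut along $a$ at the multiples of $1/s$, and at both faces of each $I_j$-wall on axis $a$, for $j<\alpha$. This gives $O(s)$ slabs, each on one side of every sweep hyperplane. By (a), a slab that is not one of these walls contains no point of any probing query, and an $I_j$-wall contains only points of $D_{I_j}$.

For small pages, cut each $I_j$-wall along axis $\min I_j$ into at most $t$ parts, so that the points of each part lie in one probing query and in no other. This gives $O(t^2)$ boxes. For medium and large pages, cut each wall into groups of at most $N$ points, giving $O(t+t^\alpha/N)$ boxes. In both cases, Lemma 4 yields $\mathrm{OPT}=O(s)$.

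**Online size.** Fix the algorithm's random choices. Fix also a location $u$ that lies on no region boundary in any of the $\alpha!$ runs. We construct a permutation for which $A_a(R(u))=O(t^{1-\alpha})$ before the sweep.

The contour after probing $I_j$ depends only on $\pi_1,\dots,\pi_{j-1}$. If $R(u)$ then has a side shorter than $8/t$ on an axis of $I_j$, let $\pi_j$ be that axis and continue. If this succeeds for all $j<\alpha$, then $A_a(R(u))\le(8/t)^{\alpha-1}$.

Otherwise, at some step all sides on the axes of $I_j$ are at least $8/t$. By (c), the volume is less than $\gamma/t^\alpha$. Hence $A_a(R(u))<\gamma/(8t^{\alpha-1})$ for every $a\in I_j$, and any completion of $\pi$ will do.

For this permutation, Lemma 5 and $m=st^{\alpha-1}$ show that the final region of $u$ has volume $O(1/m)$. Let $R_\pi(u)$ denote the final region under $\sigma_\pi$. By (2),

$$\sum_\pi\mathrm{size}(\sigma_\pi)=\int\sum_\pi\frac{1}{\mathrm{vol}\,R_\pi(u)}\,du=\Omega(m).$$

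Now take expectations over the random choices. One of the $\alpha!$ workloads has expected size $\Omega(m)=\Omega(M)$. ∎

### D. Proof of Theorem 3

We may assume that $M$ is large. Let $q=2^L$ be the largest power of two with $3q^2(L+1)\le M$. Put $s=q(L+1)$ and $m=qs$. Then $m=\Theta(M)$ and $s=\Theta(\sqrt{M\log M})$. Call the axes $x,y,z$.

**Data.** For $0\le j\le L$, let $D_j$ be a shifted grid in $(0,1)^3$. It has $2^j$ values of $x$, spaced $2^{-j}$ apart, and $q/2^j$ values of each of $y$ and $z$, spaced $2^j/q$ apart. Choose the shifts so that, on each axis, the values of different grids differ from each other, from the multiples of $1/s$, and from the coordinates of $H_m$.

The grids have fewer than $2q^2$ points in total. Add a background of density $m$ and pad it to reach $n$ points, which is possible since $Nm+2q^2\le n$. Choose $\eta$, define walls around the grid values, and perturb the points as in Appendix C. Each point of $D_j$ lies in a wall of $D_j$ on every axis, and these walls contain no other points.

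**Workloads.** Query every wall on axis $x$. Then perform the sweep $(a,s)$, with $a=y$ in one workload and $a=z$ in the other.

**Offline size.** Cut along $a$ at the multiples of $1/s$ and at the faces of the fewer than $2q$ walls on that axis. For each $j$, cut each of the $q/2^j$ such walls of $D_j$ into $2^j$ parts along $x$, one for each grid value. There are $O(s+q(L+1))=O(s)$ boxes, all settled. By Lemma 4, $\mathrm{OPT}=O(s)$.

**Online size.** Consider a region with sides $w_x,w_y,w_z$ after the wall queries, and let $w=\min\{w_y,w_z\}$. Suppose that $w_xw\ge8/q$. Choose $j$ with $2/w_x\le2^j<4/w_x$. Then $2^j<qw/2$, so $1\le j\le L$, and each side of the region is at least twice the corresponding spacing of $D_j$. The middle of the region thus contains a nominal point of $D_j$. This point is at least $1/(2q)>\eta$ from the boundary, so the region contains a decoy.

Its element is settled for a wall query that contains this decoy and no background point. The region therefore has fewer than $N$ background points, and its volume is less than $\gamma/m$.

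So every region has volume less than $\gamma/m$, or satisfies $A_a(R)=w_xw<8/q$ for one $a\in\{y,z\}$. By Lemma 5, almost every location ends in a region of volume $O(1/m)$ under at least one of the two workloads. Summing (2) and taking expectations as before gives expected size $\Omega(M)$ on one of them.

**Cubes.** Present the instance with axis $x$ stretched by the factor $1/(2\eta)$. Each wall query, clipped to $y,z\in[0,1]$, becomes a unit cube. Replace each sweep query by a large cube containing the same data points. Sort orders and query answers are unchanged, so the analysis applies with the regions drawn in the original coordinates. ∎

### E. Proof of Theorem 4

Let $G=\{1,\dots,q\}^\alpha$. All points below are perturbed by less than $1/8$ in each coordinate to remove ties. In both parts $n=\Theta(q^\alpha)$.

**Fixed trees.** Take $P=G$. Any single point can be queried, so the fixed tree has $n$ leaves and $n-1$ inner nodes. Each inner node contains two grid points, and is therefore unsettled for one of the $\alpha(q-1)$ halfspaces $x_i\le j+\frac12$ with $1\le j<q$. Some halfspace thus leaves $\Omega(q^{\alpha-1})$ nodes unsettled. The ancestors of an unsettled node are unsettled, so all these nodes must be expanded. For this single query, $\mathrm{OPT}=2$.

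**Query-aligned splits.** For $1\le i<\alpha$ and $1\le j<q$, add to $G$ the set

$$F_{i,j}=\{1,\dots,q\}^{i-1}\times\{j+\tfrac12\}\times\{0\}^{\alpha-i-1}\times\{-(iq+j)\}.$$

In round $i=1,\dots,\alpha-1$, query the slabs $|x_i-j-\frac12|\le\frac14$ for all $j$. Each contains exactly $F_{i,j}$. Finally, query the halfspaces $x_\alpha\le j+\frac12$. Cutting only along axis $\alpha$ isolates each $F_{i,j}$ and each layer of $G$, so $\mathrm{OPT}=O(q)$.

Take two grid points that first differ in coordinate $i$. If $i=\alpha$, a final query separates them. Otherwise, some $F_{i,j}$ has a point with the same first $i-1$ nominal coordinates that lies between them on axis $i$. Before round $i$, all cuts are on earlier axes and at distance $1/4$ from the integers, so these three points share an element. Round $i$ cuts only along axis $i$, and it must separate the middle point from both others. It therefore separates the two grid points.

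The final contour has at least $q^\alpha$ elements, so the ratio is $\Omega(q^{\alpha-1})=\Omega(n^{1-1/\alpha})$. ∎
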